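\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\oI}{\overline{\mathcal I}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{\bf Approximate Equilibria against Centralized Deviations in Nonlinear Open-Loop Mean Field Stackelberg Games}
\author{Claude}
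\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the nonlinear open-loop Stackelberg game of J.~Huang and Q.~Huang, with one leader and $N$ followers. They showed that the mean field strategies form an $o(1)$-Stackelberg equilibrium when deviations are decentralized and the followers keep to their mean field response. We remove both restrictions, assuming that each follower's problem is strongly convex and that the consistency condition of the limit game is stable. Within a fixed $L^2$-ball, an optimal decentralized control of the leader is optimal up to $C(r_N+\sqrt\delta)$ among all controls adapted to the noises of all players, whichever $\delta$-Nash responses the followers choose. Here $r_N\to0$. The rate is algebraic under a moment condition on the initial states. It is $O(N^{-1/2})$ if, in addition, the followers have smooth coefficients and unconstrained controls. Neither $N^{-1/2}$ nor $\sqrt\delta$ can be improved. The leader's problem may be nonconvex and the diffusion matrices may vanish, but the leader's information must contain a Brownian motion. For the original notion of equilibrium and $C^{1,1}$ coefficients, we obtain the optimal order $1/N$. The main tool is a law of large numbers for optimal responses to an environment that depends on all the followers' noises.

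\section{Introduction}

Mean field games, introduced by Huang, Malham\'e and Caines \cite{HMC} and by Lasry and Lions \cite{LL}, replace a large population by one representative player and a consistency condition. Carmona and Delarue \cite{CD} treated them through {\it forward-backward stochastic differential equations} (FBSDEs). Lauri\`ere and Tangpi \cite{LT} and Jackson and Tangpi \cite{JT} used such equations to obtain convergence rates for open-loop Nash equilibria.

In a Stackelberg game a leader commits to a strategy and the followers then respond. Bensoussan, Chau and Yam \cite{BCY} studied mean field games with a dominating player, and Moon and Ba\c sar \cite{MB} constructed approximate Stackelberg equilibria in the linear-quadratic case. See \cite{DL} for a numerical approach and \cite{CS} for a recent graphon version. J.~Huang and Q.~Huang \cite{HH} considered nonlinear dynamics and costs. Their main theorem gives an $\varepsilon(N)$-Stackelberg equilibrium with $\varepsilon(N)\to0$, and rests on a uniform law of large numbers that is assumed. Bensoussan, Huang, Wang and Yam \cite{BHWY} obtained explicit rates in a model that also allows delays, controlled diffusions and interaction through the empirical measure. Their best rate is $O(N^{-1/2})$, for coefficients that are linear in the measure and suitably separable.

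In \cite{HH} and \cite{BHWY} the leader deviates only to controls adapted to its own noise, and the followers answer with the mean field response. In the finite game of \cite[Section 3.1]{HH}, however, the leader observes every noise and the followers play a Nash equilibrium of the $N$-player game. The passage from this game to the limit is heuristic in \cite{HH}. The closest rigorous results that we know concern other models and give no rate. Djete \cite{Dj} proved convergence for a principal whose contract depends on the states of all agents and who selects their equilibrium, under nondegenerate noise. Bergault, Cardaliaguet and Rainer \cite{BCR} treated all approximate Nash responses to an informed leader whose control does not depend on the followers' noises.

In this paper we compare the centralized finite game with its limit quantitatively. There are two difficulties. A centralized leader can make its control as sensitive as it likes to each follower's noise, so the followers are no longer conditionally independent. It can also use these noises as a public randomization device, which changes the followers' forecasts. Our contributions are as follows.

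(i) We prove a law of large numbers for the followers' optimal states that is uniform over all adapted environments (Theorem \ref{thm:lln}). Its rate $r_N$ tends to zero. If the followers' states have dimension $n$ and their initial law has a moment of order $n+3$, then $r_N=O(N^{-1/(n+8)})$. If moreover their coefficients are smooth and their controls unconstrained, then $r_N=O(N^{-1/2})$.

(ii) Our main result is Theorem \ref{thm:main}. A decentralized optimal control of the leader is optimal up to $C(r_N+\sqrt\delta)$ against all centralized controls and all $\delta$-Nash responses, including exact ones whenever they exist. The leader's controls range over a fixed $L^2$-ball, and this restriction can be dropped for coercive costs. Every $\delta$-Nash response lies within $C(r_N+\sqrt\delta)$ of the mean field response.

(iii) For the notion of equilibrium in the main theorem of \cite{HH}, we obtain $\varepsilon(N)=O(1/N)$ when the leader's coefficients have Lipschitz derivatives (Theorem \ref{thm:dec}).

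(iv) We show that the orders $N^{-1/2}$, $\sqrt\delta$ and $1/N$ are optimal, and that (ii) fails if the leader's own information is trivial. We do not claim that the exponent $1/(n+8)$ is optimal.

Our hypotheses are not a subset of those in \cite{HH}. Throughout, we add a strong convexity condition (A2.3) on a single follower's problem, we take the control sets closed, and we replace the Lipschitz assumption on the derived coefficients by the structural condition (A2.2)(ii). Results (ii) and (iii) also use a stability condition (A4.1), which follows from the monotonicity conditions of \cite{HH}. We do not assume a law of large numbers, a bound on the followers' controls, or the existence of an optimal control for the leader.

Several of our tools are borrowed. Martingales in weighted Sobolev spaces come from the fluctuation theory of Fernandez and M\'el\'eard \cite{FM}, and decoupling fields from \cite{De,MWZZ}. Extracting additional randomness from a Brownian motion is a known way to compare strong and weak formulations; see \cite{DPT}. Rates that improve with the smoothness of the data also occur in nonconvex mean field control \cite{CDJS,DDJ}, where the agents cooperate.

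Section \ref{sec:form} sets up the game. Section \ref{sec:fol} studies the followers in a given environment and proves the law of large numbers. Section \ref{sec:lim} shows that centralized information does not lower the leader's value in the limit problem. Section \ref{sec:eq} proves the equilibrium theorems. Section \ref{sec:ex} contains the examples and an application to swarm robots.

\section{Problem formulation}\label{sec:form}

\subsection{Notation}

We fix $T>0$ and a complete probability space. All filtrations are augmented. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|\varphi\|^2=\E\int_0^T|\varphi(t)|^2dt$ for a process $\varphi$. The set $L^2_\G(A)$ consists of the $\G$-progressive $A$-valued processes of finite norm; we omit $A$ when it is a Euclidean space. The symbol $\nabla^\nu$ denotes the derivatives of order $\nu$ in $x$. Constants $C$ depend only on the data and on the constants in the assumptions. They never depend on $N$, $\delta$, the strategies or the environment.

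\subsection{The game with one leader and $N$ followers}

The states satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=b_0(t,\theta^N)\,dt+\sigma_0\,dW_0,& x_0(0)&=\xi_0,\\
dx_i&=b_1(t,x_i,u_i,\theta^N)\,dt+\sigma\,dW_i,& x_i(0)&=\xi_i,\quad 1\le i\le N,
\end{aligned}\right.
\end{equation}
where $\theta^N=(x_0,u_0,x^{(N)})$ and $x^{(N)}=\avg x_i$. Here $x_0\in\R^k$ and $x_i\in\R^n$, and $\sigma_0,\sigma$ are arbitrary constant matrices. The controls $u_0$ and $u_i$ take values in nonempty closed convex sets $U_0\subset\R^{m_0}$ and $U\subset\R^m$. We call a triple $\theta=(x_0,u_0,z)$ an {\it environment}. With $u=(u_1,\dots,u_N)$, the costs are
\begin{align*}
J_0^N(u_0,u)&=\E\Big[\int_0^Tg_0(t,\theta^N)\,dt+G_0(x_0(T))\Big],\\
J_i^N(u_i,u_{-i},u_0)&=\E\Big[\int_0^Tg_1(t,x_i,u_i,\theta^N)\,dt+G_1(x_i(T))\Big].
\end{align*}
Put $H_1(t,x,u,\theta,p)=\langle p,b_1(t,x,u,\theta)\rangle+g_1(t,x,u,\theta)$ and $h=\partial_xG_1$. The next three assumptions hold throughout Sections \ref{sec:fol}--\ref{sec:eq}.

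\medskip\noindent{\bf (A2.1)} {\it The random variables $\xi_i$ and the Brownian motions $W_i$, $i\ge0$, are all independent. The $\xi_i$ are square integrable. The pairs $\zeta_i=(\xi_i,W_i)$ are identically distributed for $i\ge1$. The dimension of $W_0$ is at least one.}

\medskip\noindent{\bf (A2.2)} {\it (i) The coefficients are Borel, and the following hold uniformly in $t$. The functions $b_0,b_1$ are $L$-Lipschitz in the remaining variables. The functions $b_1,g_1,G_1$ have Lipschitz first derivatives. For $\varphi=g_0(t,\cdot)$ and $\varphi=G_0$,
\[|\varphi(a)-\varphi(a')|\le L(1+|a|+|a'|)|a-a'|.\]
All coefficients, and the first derivatives of $g_1$, are bounded at the origin.

(ii) Either (a) $\partial_xb_1$ and $\partial_ub_1$ depend only on $t$, or (b) $\partial_xg_1$ and $h$ are bounded.}

\medskip
Let $\cP=\R^n$ in case (a). In case (b), let $\cP$ be the closed ball about $0$ of radius $e^{LT}(\sup|h|+T\sup|\partial_xg_1|)$. In both cases $\partial_xH_1$ and $\partial_uH_1$ are Lipschitz in $(x,u,\theta,p)$ for $p\in\cP$.

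\medskip\noindent{\bf (A2.3)} {\it There are $\lambda>0$ and $\kappa\ge0$ with
\[\lambda_0:=\lambda-\kappa(1+T)TL^2e^{2LT}>0\]
such that $G_1(x)+\kappa|x|^2$ is convex, and $H_1(t,x,u,\theta,p)+\kappa|x|^2-\lambda|u|^2$ is convex in $(x,u)\in\R^n\times U$ for all $t$, $\theta$ and $p\in\cP$.}

\medskip
When $\kappa=0$, this condition does not restrict $T$.

Let $\F^i$ be the filtration of $\zeta_i$, and let $\F=\F^0\vee\dots\vee\F^N$ be the centralized information. Fix $R<\infty$ so that the sets
\[\cU_0^c=\{u_0\in L^2_\F(U_0):\|u_0\|\le R\},\qquad \cU_0=\cU_0^c\cap L^2_{\F^0}(U_0)\]
are nonempty. They are the leader's centralized and decentralized strategies. The bound $R$ corresponds to the leader's part of (H6.3$'$) in \cite{HH}; see also Remark \ref{rem:coercive}. Each follower may use any element of $\cU^c=L^2_\F(U)$.

\begin{definition}
For $\delta\ge0$, a profile $u\in(\cU^c)^N$ is a {\it $\delta$-Nash response} to $u_0$ if
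\[J_i^N(u_i,u_{-i},u_0)\le J_i^N(w,u_{-i},u_0)+\delta\quad\text{for all $1\le i\le N$ and $w\in\cU^c$}.\]
The set of these profiles is $\cN_\delta(u_0)$.
\end{definition}

\section{The followers' optimal control problems in a given environment}\label{sec:fol}

\subsection{The maximum principle and stability}

Let $W$ be a Brownian motion of a right-continuous filtration $\G$. Let $\theta\in L^2_\G$, $s\in[0,T]$, and let $\chi$ be square integrable and $\G_s$-measurable. For a measurable $U$-valued process $u$ of finite norm, adapted or not, solve path by path on $[s,T]$
\[dy^u=b_1(t,y^u,u,\theta)\,dt+\sigma\,dW,\quad y^u(s)=\chi,\qquad
-\dot\pi^u=\partial_xH_1(t,y^u,u,\theta,\pi^u),\quad\pi^u(T)=h(y^u(T)).\]
Then $\pi^u$ takes values in $\cP$. Set
\[\Lambda^u=\partial_uH_1(t,y^u,u,\theta,\pi^u),\qquad \mathsf J(u)=\int_s^Tg_1(t,y^u,u,\theta)\,dt+G_1(y^u(T)),\qquad J(u;\theta)=\E\,\mathsf J(u).\]
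If $\Delta$ denotes the change caused by a change of $(\chi,u,\theta)$, Gronwall's inequality gives
\begin{equation}\label{lip}
\sup_t|\Delta y|^2+\sup_t|\Delta\pi|^2+\int_s^T|\Delta\Lambda|^2dt\le C\Big(|\Delta\chi|^2+\int_s^T(|\Delta u|^2+|\Delta\theta|^2)\,dt\Big).
\end{equation}
For fixed $\chi$, it follows that
\begin{equation}\label{costlip}
|J(u;\theta)-J(u';\theta')|\le C\big(1+\|\chi\|_2+\|u\|+\|u'\|+\|\theta\|+\|\theta'\|\big)\big(\|u-u'\|+\|\theta-\theta'\|\big).
\end{equation}
For $p\in\cP$, let $\alpha(t,x,\theta,p)$ minimize $H_1$ over $u\in U$, and put
\[B(t,x,\theta,p)=b_1(t,x,\alpha,\theta),\qquad\Phi(t,x,\theta,p)=\partial_xH_1(t,x,\alpha,\theta,p).\]
By strong convexity in $u$, the functions $\alpha,B,\Phi$ are Lipschitz in $(x,\theta,p)$ and bounded at the origin. The next lemma is a version of the convex maximum principle; compare \cite{CD}.

\begin{lemma}\label{lem:mp}
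The functional $J(\cdot;\theta)$ has a unique minimizer $\hat u$ in $L^2_\G(U)$. It is $\hat u=\alpha(t,y,\theta,p)$, where $(y,p)$ is the unique square integrable adapted solution, with $p$ valued in $\cP$, of
\begin{equation}\label{ham}
dy=B(t,y,\theta,p)\,dt+\sigma\,dW,\quad y(s)=\chi,\qquad p(t)=\E\Big[h(y(T))+\int_t^T\Phi(r,y,\theta,p)\,dr\,\Big|\,\G_t\Big].
\end{equation}
For every $u\in L^2_\G(U)$,
\begin{equation}\label{growth}
\E\int_s^T\langle\Lambda^{\hat u},u-\hat u\rangle dt\ge0,\qquad J(u;\theta)-J(\hat u;\theta)\ge\lambda_0\|u-\hat u\|^2.
\end{equation}
Moreover $\|\hat u\|+\sup_t\|(y(t),p(t))\|_2\le C(1+\|\chi\|_2+\|\theta\|)$. Under a change of $(\chi,\theta)$,
\begin{equation}\label{stab}
|\Delta p(s)|^2+\E\Big[\sup_t|\Delta y|^2+\int_s^T|\Delta\hat u|^2dt\,\Big|\,\G_s\Big]\le C|\Delta\chi|^2+C\,\E\Big[\int_s^T|\Delta\theta|^2dt\,\Big|\,\G_s\Big].
\end{equation}
\end{lemma}

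\begin{proof}
Take two controls $u,u'$ and let $\Delta y=y^{u'}-y^u$. Then $|\Delta y(t)|^2\le TL^2e^{2LT}\int_s^T|u'-u|^2dt$. Differentiating $\langle\pi^u,\Delta y\rangle$ and using (A2.3), we get
\begin{equation}\label{convex}
\begin{aligned}
\mathsf J(u')-\mathsf J(u)&\ge\int_s^T\big(\langle\Lambda^u,u'-u\rangle+\lambda|u'-u|^2-\kappa|\Delta y|^2\big)dt-\kappa|\Delta y(T)|^2\\
&\ge\int_s^T\big(\langle\Lambda^u,u'-u\rangle+\lambda_0|u'-u|^2\big)dt.
\end{aligned}
\end{equation}
Thus $J$ is strongly convex and continuous, and by \eqref{lip} its gradient is given by $\Lambda^u$. It has a unique minimizer, characterized by the first inequality in \eqref{growth}. The second inequality follows from \eqref{convex}.

Let $u$ be adapted and put $p(t)=\E[\pi^u(t)|\G_t]$. Since $H_1$ is affine in $p$, this process is the unique solution of the linear equation
\[p(t)=\E\Big[h(y^u(T))+\int_t^T\partial_xH_1(r,y^u,u,\theta,p)\,dr\,\Big|\,\G_t\Big],\]
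and $\E[\Lambda^u(t)|\G_t]=\partial_uH_1(t,y^u,u,\theta,p)$. The variational inequality is therefore equivalent to $u=\alpha(t,y^u,\theta,p)$ a.e. This gives \eqref{ham}, and shows that the variational inequality also holds conditionally on $\G_s$.

Let $\hat u'$ be optimal for $(\chi',\theta')$. Adding \eqref{convex} to the same inequality with the controls exchanged, and using both conditional variational inequalities, we find
\[2\lambda_0\,\E\Big[\int_s^T|\hat u-\hat u'|^2dt\,\Big|\,\G_s\Big]\le\E\Big[\int_s^T\big\langle\Lambda^{\hat u'}(\chi',\theta')-\Lambda^{\hat u'}(\chi,\theta),\hat u-\hat u'\big\rangle dt\,\Big|\,\G_s\Big].\]
Now \eqref{lip} gives \eqref{stab}. The norm bounds follow from \eqref{convex} with $u$ constant and $u'=\hat u$.
\end{proof}

By \eqref{ham}, {\it the solution does not change when $\G$ is enlarged by an independent filtration.} We use this fact repeatedly. We write $J_i(\cdot;\theta)$ for the cost with $s=0$, $(\chi,W)=\zeta_i$ and $\G=\F$. This is the problem of follower $i$ in the environment $\theta$.

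\subsection{The representative follower and its decoupling field}

Let $\zeta'=(\xi',W')$ be a copy of $\zeta_1$ that is independent of all the $\zeta_i$. Let $\F'$ be its filtration, and let $\E'$ denote integration over $\zeta'$ alone. For $\HH\in\{\F^0,\F\}$ and $\theta\in L^2_\HH$, let $y'$ be the optimal state for $s=0$, $(\chi,W)=\zeta'$ and $\G=\HH\vee\F'$. Define
\[\cR(\theta)(t)=\E'[y'(t)]=\E[y'(t)|\HH_t].\]
The map $\cR$ is Lipschitz for $\|\cdot\|$ by \eqref{stab}. The two choices of $\HH$ give the same result when $\theta\in L^2_{\F^0}$. Put
\[d=\lfloor n/2\rfloor+1,\qquad\ell=d+3,\qquad q=n+3.\]
The following assumption is needed only for the rate $N^{-1/2}$.

\medskip\noindent{\bf (A3.1)} {\it $U=\R^m$. The functions $b_1,g_1,G_1$ are of class $C^{\ell+1}$ in $(x,u)$, and their derivatives of orders $2,\dots,\ell+1$ in these variables are bounded uniformly in $(t,\theta)$.}

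\medskip
Under (A3.1) we have $\partial^2_{uu}H_1\ge\lambda I$ for $p$ in a neighbourhood of $\cP$. Apply the implicit function theorem there. In case (b), compose with a smooth map into that neighbourhood which fixes $\cP$ and has bounded derivatives. This extends $B$ and $\Phi$ to all $p\in\R^n$, with bounded derivatives of orders $1,\dots,\ell$ in $(x,p)$.

For a random field that is Lipschitz in $x$ with a deterministic constant, we take conditional expectations as optional projections at rational $x$ and extend them by continuity. Deterministic bounds on distributional derivatives in $x$ are preserved, because they can be expressed through countably many test functions.

\begin{lemma}\label{lem:field}
Let $\theta\in L^2_\HH$. There is an $\HH$-progressive $\cP$-valued field $v(t,x)$, Lipschitz in $x$ with a constant $L_v$ independent of $N$ and $\theta$, with the following properties. Put
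\[\beta(t,x)=B(t,x,\theta(t),v(t,x)),\qquad f(t,x)=\Phi(t,x,\theta(t),v(t,x)),\]
and let $Y^{s,x}$ solve $dY=\beta(t,Y)dt+\sigma dW'$, $Y(s)=x$. The optimal state starting from $\chi$ at time $s$ is $Y^{s,\chi}$, and
\begin{equation}\label{Q}
v(s,x)=\E[Q(s,x)|\HH_s],\qquad Q(s,x):=\E'\Big[h(Y^{s,x}(T))+\int_s^Tf(t,Y^{s,x}(t))\,dt\Big].
\end{equation}
Under (A3.1), also $|\nabla^\nu v|\le C$ for $1\le\nu\le\ell$.
\end{lemma}

\begin{proof}
Let $(y^{s,\chi},p^{s,\chi})$ solve \eqref{ham} with $W=W'$, and put $v(s,x)=p^{s,x}(s)$. This variable is $\HH_s$-measurable, because the problem can be solved in the filtration generated by $\HH$ and the increments of $W'$ after $s$. By \eqref{stab},
\[|p^{s,\chi}(s)-v(s,x)|\le L_v|\chi-x|\quad\text{a.s. for all rational }x.\]
Hence $v(s,\cdot)$ has a Lipschitz version and $p^{s,\chi}(s)=v(s,\chi)$. Uniqueness on $[t,T]$ then gives $p^{s,\chi}(t)=v(t,y^{s,\chi}(t))$ for $t\ge s$. In particular $v(\cdot,x)$ is right-continuous in $L^2$, so it has a progressive modification. Take these modifications at rational $x$. Set them to zero on the negligible set where the Lipschitz bound or the constraint $v\in\cP$ fails, and extend by continuity. Then $y^{s,\chi}=Y^{s,\chi}$, and \eqref{Q} follows from \eqref{ham}.

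Assume (A3.1). Consider an interval $[s_0,s_1]$ such that the derivative bounds are known at time $s_1$; they are known for $s_1=T$. For a field $w$, let $[w]_\nu$ be the supremum over $s\in[s_0,s_1]$ of the essential supremum of $|\nabla^\nu w(s,x)|$ over $(\omega,x)$. For $w$ progressive and Lipschitz, let $Y_w^{s,x}$ be the flow with drift $B(t,x,\theta,w(t,x))$, and set
\[\mathcal Tw(s,x)=\E\Big[v(s_1,Y_w^{s,x}(s_1))+\int_s^{s_1}\Phi\big(t,Y_w^{s,x},\theta,w(t,Y_w^{s,x})\big)dt\,\Big|\,\HH_s\Big].\]
Then $\mathcal Tv=v$. Suppose that $[w]_1\le L_v+1$, and write $\tau=s_1-s_0$. The noise is additive, so the derivatives of the flow solve ordinary differential equations. The chain rule and Gronwall's inequality give
\[[\mathcal Tw]_1\le(L_v+C\tau)e^{C\tau},\qquad[\mathcal Tw-v]_0\le C\tau[w-v]_0,\qquad[\mathcal Tw]_\nu\le C_\nu+C\tau[w]_\nu\quad(2\le\nu\le\ell).\]
Here $C$ depends only on first-derivative bounds: $\nabla^\nu w$ enters linearly, under a time integral, and multiplied only by first derivatives. The constant $C_\nu$ depends on the bounds for $B$, $\Phi$, $v(s_1,\cdot)$ and $[w]_1,\dots,[w]_{\nu-1}$.

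Choose $\tau$ so that $(L_v+C\tau)e^{C\tau}\le L_v+1$ and $C\tau\le1/2$. Iterate $\mathcal T$, starting from a mollification of $v$ in $x$. The iterates converge to $v$ in $[\cdot]_0$. By induction on $\nu$, they are bounded in each $[\cdot]_\nu$. So $v$ obeys the same bounds on $[s_0,s_1]$. A fixed number of such intervals covers $[0,T]$.
\end{proof}

\subsection{A law of large numbers in an arbitrary adapted environment}

The field $Q$ depends on the future of all the noises, so It\^o's formula does not apply to it along the state of follower $i$. The next lemma bounds the resulting defect after averaging over $i$. Write $\cA\varphi=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\varphi)$, componentwise.

Let $\mathsf H$ be the separable Hilbert space with norm
\[\|\psi\|_{\mathsf H}^2=\sum_{\nu=0}^d\int_{\R^n}|\nabla^\nu\psi(x)|^2(1+|x|)^{-q}dx,\]
used for scalar, vector or matrix functions. Since $d>n/2$, the Sobolev embedding on unit balls gives
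\begin{equation}\label{sob}
|\psi(x)|\le C(1+|x|)^{q/2}\|\psi\|_{\mathsf H}.
\end{equation}
Since $q>n+2$, the bounds $|\nabla^\nu\psi|\le A(1+|x|)$ for $0\le\nu\le d$ imply $\|\psi\|_{\mathsf H}\le CA$.

\begin{lemma}\label{lem:ito}
On $[t_0,t_1]$, let $dX_i=\gamma_i\,dt+\sigma\,dW_i$ be $\F$-adapted It\^o processes with $\E(1+|X_i(t)|)^q\le\mathfrak m$. Let $e_i$ be $\F_{t_0}$-measurable vectors with $|e_i|\le1$. Let $F(t,x)=F(t_0,x)+\int_{t_0}^t\dot F(r,x)dr$ be a measurable $\R^n$-valued random field, not necessarily adapted. Suppose that $F$ and $\dot F$ are smooth in $x$, and that for a deterministic $A$,
\[|\nabla^\nu F|+|\nabla^\nu\dot F|\le A(1+|x|),\qquad1\le\nu\le d+1.\]
Then
\[\Xi:=\avg\Big\langle e_i,\;F(t_1,X_i(t_1))-F(t_0,X_i(t_0))-\int_{t_0}^{t_1}(\dot F+\nabla F\gamma_i+\cA F)(t,X_i(t))\,dt\Big\rangle\]
satisfies $\|\Xi\|_2\le CA\sqrt{\mathfrak m/N}$.
\end{lemma}

\begin{proof}
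By \eqref{sob} and the Riesz representation theorem, the formula
\[\langle M(t),\psi\rangle_{\mathsf H}=\avg\int_{t_0}^t\big\langle e_i,\psi(X_i(r))\,\sigma\,dW_i(r)\big\rangle\]
defines a continuous $\mathsf H$-valued martingale. The $W_i$ are independent, so It\^o's isometry gives $\E\|M(t)\|_{\mathsf H}^2\le C\mathfrak m/N$. For $\varphi\in C^2$ with $\nabla\varphi\in\mathsf H$, put
\[I_t(\varphi)=\avg\Big\langle e_i,\;\varphi(X_i(t))-\varphi(X_i(t_0))-\int_{t_0}^t(\nabla\varphi\,\gamma_i+\cA\varphi)(X_i(r))\,dr\Big\rangle.\]
For each deterministic $\varphi$, It\^o's formula gives $I_t(\varphi)=\langle M(t),\nabla\varphi\rangle_{\mathsf H}$ for all $t$, a.s. On every path, both sides are continuous in $(\varphi,\nabla\varphi)\in C^2_{\rm loc}\times\mathsf H$, and this space is separable and metrizable. Outside a single null set, the identity therefore holds for all $t$ and all $\varphi$. We may thus insert random $\varphi$. By Fubini's theorem,
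\[\Xi=I_{t_1}(F(t_1))-\int_{t_0}^{t_1}I_t(\dot F(t))\,dt=\langle M(t_1),\nabla F(t_1)\rangle_{\mathsf H}-\int_{t_0}^{t_1}\langle M(t),\nabla\dot F(t)\rangle_{\mathsf H}\,dt.\]
Both gradients have $\mathsf H$-norm at most $CA$, and the claim follows.
\end{proof}

For $0<\epsilon\le1$, let $A_\epsilon=1$ if (A3.1) holds, and $A_\epsilon=\epsilon^{1-\ell}$ otherwise. Define
\begin{equation}\label{rN}
r_N=\inf_{0<\epsilon\le1,\;K>0}\Big\{\epsilon+\|\xi_1\mathbf 1_{|\xi_1|>K}\|_2+A_\epsilon N^{-1/2}\big(1+\E[|\xi_1|^q\mathbf 1_{|\xi_1|\le K}]\big)^{1/2}\Big\}.
\end{equation}
Then $N^{-1/2}\le r_N\to0$. If $\E|\xi_1|^{n+3}<\infty$, letting $K\to\infty$ and taking $\epsilon=N^{-1/(2\ell)}$ or $\epsilon\to0$ gives
\begin{equation}\label{rates}
r_N\le CN^{-1/(2\ell)}\le CN^{-1/(n+8)},\qquad\text{and}\qquad r_N\le CN^{-1/2}\ \text{ under (A3.1)}.
\end{equation}

\begin{theorem}\label{thm:lln}
Assume (A2.1)--(A2.3). Let $\theta\in L^2_\F$, let $y_i$ be the optimal state of follower $i$ in the environment $\theta$, and put $\cE=\avg y_i-\cR(\theta)$. Then
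\[\sup_{t\le T}\|\cE(t)\|_2\le Cr_N,\]
with $C$ independent of $\theta$. If $\theta\in L^2_{\F^0}$, then $\E[\cE(t)|\F^0_T]=0$ and $\E[|\cE(t)|^2|\F_T^0]\le C/N$.
\end{theorem}

\begin{proof}
Fix $\epsilon$ and $K$. Replace the initial states by $\chi_i=\xi_i\mathbf 1_{|\xi_i|\le K}$, and do the same for $\xi'$, keeping the filtrations. By \eqref{stab} this changes $\cE(t)$ by at most $C\|\xi_1\mathbf 1_{|\xi_1|>K}\|_2$ in $L^2$. Put $\mathfrak m=1+\E|\chi_1|^q$ and $\varrho=\epsilon+A_\epsilon\sqrt{\mathfrak m/N}$. It suffices to prove the bound $C\varrho$ for the truncated states. Use Lemma \ref{lem:field} with $\HH=\F$. Let $p_i$ be the adjoint process of $y_i$, and set
\[D_i(t)=p_i(t)-v(t,y_i(t)),\qquad\overline D=\avg|D_i|.\]

{\it Step 1: a crude bound.} By \eqref{ham} and \eqref{Q}, there are processes with $|\rho_i|+|\rho_i'|\le C|D_i|$ such that $dy_i=(\beta(t,y_i)+\rho_i)dt+\sigma dW_i$ and
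\begin{equation}\label{D}
D_i(t)=\E\Big[h(y_i(T))+\int_t^Tf(r,y_i(r))\,dr-Q(t,y_i(t))+\int_t^T\rho_i'\,dr\,\Big|\,\F_t\Big].
\end{equation}
On $[t,T]$, Gronwall's inequality gives
\[|y_i-Y^{t,y_i(t)}|\le C\Big(\int_t^T|D_i|\,dr+\sup_{r\ge t}|W_i(r)-W_i(t)|+\sup_{r\ge t}|W'(r)-W'(t)|\Big).\]
Inserting this in \eqref{D}, we get $|D_i(t)|\le C+C\,\E[\int_t^T|D_i|dr|\F_t]$. Iteration yields $|D_i(t)|\le C$ a.s.

Let $c$ be the adapted solution of $\dot c=\beta(t,c)$, $c(0)=0$, and put $X_i=y_i-c$. The drift of $X_i$ is
\[\gamma_i=\beta(t,c+X_i)-\beta(t,c)+\rho_i,\qquad|\gamma_i|\le C(1+|X_i|).\]
Hence $\E(1+|X_i(t)|)^q\le C\mathfrak m$, whatever $\theta$ is.

{\it Step 2: test fields.} Mollify $\beta,f,h$ in $x$ at scale $\epsilon$. The results $\beta^\epsilon,f^\epsilon,h^\epsilon$ differ from $\beta,f,h$ by at most $C\epsilon$. Their derivatives of order $1\le\nu\le\ell$ are bounded by $C\epsilon^{1-\nu}$, and by $C$ under (A3.1). Define $Y^{\epsilon,s,x}$ and $Q^\epsilon$ from these data as in Lemma \ref{lem:field}. Then $|Y^{\epsilon,s,x}-Y^{s,x}|+|Q^\epsilon-Q|\le C\epsilon$. By the chain rule and induction on $\nu$, the derivatives $\nabla^\nu Y^{\epsilon,s,x}$ and $\nabla^\nu Q^\epsilon$ obey the same bounds as those of the data.

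Once $\zeta_0,\dots,\zeta_N$ are fixed, the coefficients are deterministic. So $Q^\epsilon$ solves the backward Kolmogorov equation, in time-integrated form. For $F(t,x)=Q^\epsilon(t,c(t)+x)$, this equation reads
\begin{equation}\label{kol}
\dot F=-\nabla F\,\big(\beta^\epsilon(t,c+x)-\beta(t,c)\big)-\cA F-f^\epsilon(t,c+x).
\end{equation}
Differentiating \eqref{kol} up to $d+1$ times involves at most $d+3=\ell$ derivatives of $F$. Hence Lemma \ref{lem:ito} applies with $A=CA_\epsilon$. Since $|\nabla F|\le C$, we also have
\begin{equation}\label{gen}
\big|(\dot F+\nabla F\gamma_i+\cA F)(t,X_i)+f(t,y_i)\big|\le C(\epsilon+|D_i|).
\end{equation}

{\it Step 3: the adjoint processes.} Apply Lemma \ref{lem:ito} on $[t,T]$ with $e_i=D_i(t)/|D_i(t)|$, where $0/0=0$. By \eqref{D} and \eqref{gen},
\[\overline D(t)=\avg\langle e_i,D_i(t)\rangle\le\E\Big[|\Xi|+C\epsilon+C\int_t^T\overline D(r)\,dr\,\Big|\,\F_t\Big].\]
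Taking $L^2$ norms and using Gronwall's inequality, we obtain $\sup_t\|\overline D(t)\|_2\le C\varrho$.

{\it Step 4: the states.} Fix $t_1$, and let $Q_1^\epsilon(t,x)=\E'[Y^{\epsilon,t,x}(t_1)]$ for $t\le t_1$. Step 2 applies to this field, with zero source and terminal value $x$. Use Lemma \ref{lem:ito} on $[0,t_1]$, with all $e_i$ equal to the same coordinate vector. Together with \eqref{gen} and Step 3, this gives
\[\Big\|\avg\big(y_i(t_1)-Q_1^\epsilon(0,\chi_i)\big)\Big\|_2\le C\varrho.\]
Let $\mu$ be the law of $\chi_1$ and $\mu^N$ the empirical measure of the $\chi_i$. By \eqref{sob}, $\mu^N-\mu$ is an average of independent centered elements of the Hilbert space $\mathsf H^*$, and $\E\|\mu^N-\mu\|^2_{\mathsf H^*}\le C\mathfrak m/N$. The function $Q_1^\epsilon(0,\cdot)-Q_1^\epsilon(0,0)$ has $\mathsf H$-norm at most $CA_\epsilon$. Hence
\[\Big\|\int Q_1^\epsilon(0,x)\,(\mu^N-\mu)(dx)\Big\|_2\le C\varrho.\]
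Finally, $\int Q_1^\epsilon(0,x)\mu(dx)$ differs from $\E'[y'(t_1)]$ by at most $C\epsilon$. This proves the first assertion.

Now let $\theta\in L^2_{\F^0}$, without truncation. Then $y_i$ is the same function of $(\zeta_0,\zeta_i)$ as $y'$ is of $(\zeta_0,\zeta')$. So the $y_i$ are i.i.d.\ given $\F^0_T$, with conditional mean $\cR(\theta)$. Construct $c$ using $\HH=\F^0$. Then $|y'(t)-c(t)|\le C(|\xi'|+\sup|W'|)$, so the conditional variance of $y_i(t)$ is at most $C$.
\end{proof}

\section{The leader's limit problem}\label{sec:lim}

\subsection{Decentralized strategies and the consistency condition}

For $(u_0,z)\in L^2_\F$, let $x_0$ solve $dx_0=b_0(t,x_0,u_0,z)dt+\sigma_0dW_0$, $x_0(0)=\xi_0$. Put
\[\theta[u_0,z]=(x_0,u_0,z),\quad\Gamma(u_0,z)=\cR(\theta[u_0,z]),\quad\cJ(u_0,z)=\E\Big[\int_0^Tg_0(t,x_0,u_0,z)\,dt+G_0(x_0(T))\Big].\]
The maps $\theta[\cdot,\cdot]$ and $\Gamma$ are Lipschitz, and $\cJ$ is Lipschitz on bounded sets, all uniformly in $N$. The consistency condition is $z=\Gamma(u_0,z)$. We assume its stability only for decentralized data, so the next assumption does not involve $N$.

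\medskip\noindent{\bf (A4.1)} {\it There is a constant $C_S$ such that, for every $u_0\in\cU_0$, the map $\Gamma(u_0,\cdot)$ has a fixed point $z[u_0]\in L^2_{\F^0}$, and}
\begin{equation}\label{S}
\|z-z[u_0]\|\le C_S\|z-\Gamma(u_0,z)\|\qquad\text{\it for all }z\in L^2_{\F^0}.
\end{equation}

The fixed point is then unique, and taking $z=0$ shows that $\|z[u_0]\|\le C$. The leader's decentralized cost and value are
\[\overline J_0(u_0)=\cJ(u_0,z[u_0]),\qquad V=\inf_{u_0\in\cU_0}\overline J_0(u_0).\]

A fixed point corresponds to a solution of the conditional mean-field FBSDE of \cite{HH}. That system has forward component $X=(x_0,y')$, drift $\Psi=(b_0,B)$ and generator $\Phi$, all evaluated at $z=\E[y'(t)|\F_t^0]$. Conditions (H5.1)--(H5.2) of \cite{HH} require these coefficients, defined through the minimizer $\alpha$ for all $p\in\R^n$, to be Lipschitz and monotone. Under them the system has a unique solution \cite[Theorem 5.1]{HH}. They also imply that, for some $n\times(k+n)$ matrix $G$ of rank $n$ and some $c_*>0$, the differences between any two pairs $(X,p)$ satisfy
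\begin{equation}\label{mono}
\E\big[\langle G\Delta\Psi,\Delta p\rangle-\langle\Delta\Phi,G\Delta X\rangle\big]\le-c_*\E|\Delta p|^2,\qquad\E\langle\Delta h,G\Delta X(T)\rangle\ge0.
\end{equation}

\begin{lemma}\label{lem:suff}
Each of the following implies (A4.1).

(i) The functions $b_1$, $\partial_xg_1$ and $\partial_ug_1$ do not depend on $(x_0,z)$.

(ii) The horizon $T$ is small in terms of the other constants.

(iii) Conditions (H5.1)--(H5.2) of \cite{HH} hold, with constants independent of $u_0$.
\end{lemma}

\begin{proof}
In case (i), $\Gamma$ does not depend on $z$. In case (ii), the state equation and \eqref{stab} give $\|\Delta y'\|\le CT(\|\Delta\hat u\|+\|\Delta\theta\|)\le CT\|\Delta z\|$, with $C$ bounded as $T\to0$. So $\Gamma(u_0,\cdot)$ is a contraction.

In case (iii) the fixed point exists, and we use the standard estimate of \cite{PW}. For any $z$, the optimal solution in the environment $\theta[u_0,z]$ solves the FBSDE with additional drift terms. Their norm is at most $Ca$, where $a=\|z-\Gamma(u_0,z)\|$. Subtract the exact solution and apply It\^o's formula to $\langle\Delta p,G\Delta X\rangle$. By \eqref{mono},
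\[c_*\|\Delta p\|^2\le Ca(\|\Delta X\|+\|\Delta p\|).\]
The forward equation gives $\|\Delta X\|\le C(\|\Delta p\|+a)$. Hence $\|\Delta X\|\le Ca$, and $\|z-z[u_0]\|\le a+\|\Delta X\|\le Ca$.
\end{proof}

\subsection{Centralized strategies in the limit problem}

For the representative follower, the noises $\zeta_1,\dots,\zeta_N$ are only a source of public randomness. We show that $W_0$ can imitate them, including the times at which they are revealed.

\begin{theorem}\label{thm:transfer}
Assume (A2.1)--(A2.3) and (A4.1). For every $u_0\in\cU_0^c$, the map $\Gamma(u_0,\cdot)$ has a unique fixed point $z[u_0]\in L^2_\F$. Inequality \eqref{S} holds for all $z\in L^2_\F$ with the same $C_S$, and
\[\overline J_0(u_0):=\cJ(u_0,z[u_0])\ge V.\]
\end{theorem}

\begin{proof}
{\it Step 1: a copy of all the noises.} Take a uniform grid $t_l=l\tau$ of $[0,T]$. Let $Z_l^0$ be the Brownian bridge of $W_0$ on $[t_{l-1},t_l]$. Let $Z_l$ consist of $Z_l^0$ and the paths $W_i(\cdot)-W_i(t_{l-1})$, $1\le i\le N$, on that interval. Include $\xi_1,\dots,\xi_N$ in $Z_1$. The $Z_l$ are independent of each other, of $\xi_0$, and of the grid values of $W_0$.

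Both $Z_l^0$ and $Z_l$ have atomless laws on Polish spaces. Any two such laws are related by a Borel isomorphism \cite[Theorem 17.41]{Ke}. Let $\iota_l$ be one that sends the first law to the second. Keep $\xi_0$ and the grid values of $W_0$, and replace each $Z_l$ by $\iota_l(Z_l^0)$. This produces a copy of $(\zeta_0,\dots,\zeta_N)$ that is a function of $\zeta_0$. Its filtration $\widetilde\F$ satisfies
\begin{equation}\label{grid}
\widetilde\F_{t_l}=\F^0_{t_l}\quad(l\ge1),\qquad\text{and}\qquad\sup_t\E|\widetilde W_0(t)-W_0(t)|^2\le C\tau.
\end{equation}
For a function $X$ of the noises, let $\widetilde X$ be the same function of the copy. The map $X\mapsto\widetilde X$ is an isometry from $L^2_\F$ onto $L^2_{\widetilde\F}$.

A {\it step process} is an adapted process that is constant on each $[t_l,t_{l+1})$ and deterministic on $[0,t_1)$. By \eqref{grid}, the filtrations $\widetilde\F$ and $\F^0$ have the same step processes. Let $X^\flat$ equal $X(t_l)$ on $[t_l,t_{l+1})$ for $l\ge1$, and $0$ on $[0,t_1)$. If the initial value, drift and martingale part of a semimartingale $X$ are bounded by $M$ in $L^2$, then orthogonality of martingale increments gives
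\begin{equation}\label{flat}
\|X-X^\flat\|\le CM\sqrt\tau.
\end{equation}

{\it Step 2: copying almost commutes with $\Gamma$.} We claim that for every $\F$-step process $(u_0,z)$ of norm at most $M$,
\begin{equation}\label{comm}
\|\widetilde{\Gamma(u_0,z)}-\Gamma(\tilde u_0,\tilde z)\|+|\cJ(u_0,z)-\cJ(\tilde u_0,\tilde z)|\le C_M\tau^{1/4}.
\end{equation}
Let $\tilde x_0$ and $\hat x_0$ be the leader's states for $(\tilde u_0,\tilde z)$, driven by $\widetilde W_0$ and $W_0$ respectively. By \eqref{grid}, $\sup_t\|\tilde x_0(t)-\hat x_0(t)\|_2\le C\sqrt\tau$. This gives the bound on $\cJ$.

The environment $\vartheta=(\hat x_0^\flat,\tilde u_0,\tilde z)$ is adapted to both filtrations. It is within $C_M\sqrt\tau$ of $(\tilde x_0,\tilde u_0,\tilde z)$ and of $(\hat x_0,\tilde u_0,\tilde z)$. By \eqref{stab}, it remains to compare the representative follower's solutions $(y^1,u^1,p^1)$ in $\F^0\vee\F'$ and $(y^2,u^2,p^2)$ in $\widetilde\F\vee\F'$, both for $\vartheta$. The controls
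\[w^a=\alpha\big(t,(y^a)^\flat,\vartheta,(p^a)^\flat\big),\qquad a=1,2,\]
are admissible in both filtrations, and $\|w^a-u^a\|\le C_M\sqrt\tau$ by \eqref{flat}. The functional $J=J(\cdot;\vartheta)$ is the same in both problems. By \eqref{growth}, \eqref{costlip} and the optimality of $u^1$,
\[\lambda_0\|w^1-u^2\|^2\le J(w^1)-J(u^2)\le J(u^1)-J(w^2)+C_M\sqrt\tau\le C_M\sqrt\tau.\]
Thus $\|\E'y^1-\E'y^2\|\le C\|u^1-u^2\|\le C_M\tau^{1/4}$, which proves \eqref{comm}.

{\it Step 3: the limit $\tau\to0$.} Let $u_0\in\cU_0^c$. On $[t_l,t_{l+1})$, $l\ge1$, let $u_0^\tau$ be the average of $u_0$ over $[t_{l-1},t_l]$. On $[0,t_1)$, let it be the point of $U_0$ of least norm. Then $u_0^\tau\to u_0$ and $\|u_0^\tau\|\le\|u_0\|$. In particular $\tilde u_0^\tau\in\cU_0$.

Put $\hat z^\tau=z[\tilde u_0^\tau]$. This process has the form $\E'y'$, so \eqref{flat} applies to it uniformly in $\tau$. Let $z^\tau$ be the $\F$-step process whose copy is $(\hat z^\tau)^\flat$. By \eqref{comm} and the continuity of $\Gamma$ and $\cJ$,
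\begin{equation}\label{approx}
\|z^\tau-\Gamma(u_0,z^\tau)\|\to0,\qquad\cJ(u_0,z^\tau)-\overline J_0(\tilde u_0^\tau)\to0.
\end{equation}
Now take any $z\in L^2_\F$ and step processes $z_\tau\to z$. By (A4.1) and \eqref{comm},
\begin{equation}\label{limS}
\begin{aligned}
\|z-z^\tau\|=\|\tilde z_\tau-\hat z^\tau\|+o(1)&\le C_S\|\tilde z_\tau-\Gamma(\tilde u_0^\tau,\tilde z_\tau)\|+o(1)\\
&=C_S\|z-\Gamma(u_0,z)\|+o(1).
\end{aligned}
\end{equation}
Choose $z=z^{\tau'}$ here, with $\tau'$ small and fixed. By \eqref{approx}, the family $(z^\tau)$ is Cauchy, and its limit $z[u_0]$ is a fixed point. Letting $\tau\to0$ in \eqref{limS} gives \eqref{S}, and hence uniqueness. Finally, $\cJ(u_0,z[u_0])=\lim\overline J_0(\tilde u_0^\tau)\ge V$.
\end{proof}

For $u_0\in\cU_0^c$, write $\theta[u_0]=\theta[u_0,z[u_0]]$, so that $\|\theta[u_0]\|\le C$. Let $\oI_i(u_0)$ be the minimizer of $J_i(\cdot;\theta[u_0])$. We call $\oI(u_0)=(\oI_i(u_0))_{1\le i\le N}$ the {\it mean field response}. For $u_0\in\cU_0$, the control $\oI_i(u_0)$ is $\F^0\vee\F^i$-adapted and is the decentralized response of \cite{HH}.

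\section{The approximate Stackelberg equilibrium}\label{sec:eq}

\begin{definition}
A pair $(u_0^*,u^*)$ is a {\it centralized $(\delta,\varepsilon)$-Stackelberg equilibrium} if $u^*\in\cN_\delta(u_0^*)$ and
\[J_0^N(u_0^*,u')\le J_0^N(u_0,u)+\varepsilon\]
for all $u'\in\cN_\delta(u_0^*)$, $u_0\in\cU_0^c$ and $u\in\cN_\delta(u_0)$.
\end{definition}

Thus the least favourable response to $u_0^*$ is compared with the most favourable response to any centralized deviation.

\subsection{The followers' approximate equilibria}

\begin{lemma}\label{lem:weak}
Let $\theta^N$ be the environment generated by $(u_0,u)$ in \eqref{state}. For every $w\in\cU^c$,
\[|J_i^N(w,u_{-i},u_0)-J_i(w;\theta^N)|\le\frac CN\big(1+\|\theta^N\|+\|u_i\|+\|w\|\big)\|w-u_i\|.\]
\end{lemma}

\begin{proof}
Let $\theta^w$ be the environment after the deviation. Then $J_i^N(w,u_{-i},u_0)=J_i(w;\theta^w)$. Gronwall's inequality for $|\Delta x_0|+\frac1N\sum_{j=1}^N|\Delta x_j|$ gives $\|\theta^w-\theta^N\|\le C\|w-u_i\|/N$. Apply \eqref{costlip}.
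\end{proof}

\begin{theorem}\label{thm:fol}
Assume (A2.1)--(A2.3) and (A4.1). There are $C_1$, $C$ and $N_0$ such that the following hold for $N\ge N_0$ and $u_0\in\cU_0^c$.

(i) The profile $\oI(u_0)$ is a $C_1r_N^2$-Nash response to $u_0$. If $u_0\in\cU_0$, it is a $C_1/N$-Nash response.

(ii) For every $\delta\in[0,1]$ and every $u\in\cN_\delta(u_0)$,
\[\|x^{(N)}-z[u_0]\|+\max_{1\le i\le N}\|u_i-\oI_i(u_0)\|\le C(r_N+\sqrt\delta).\]
\end{theorem}

\begin{proof}
(i) Let $u=\oI(u_0)$ and $\theta=\theta[u_0]=(\bar x_0,u_0,z[u_0])$. Take $y_i$ and $\cE$ from Theorem \ref{thm:lln}. Since $|x^{(N)}-z[u_0]|\le\max_i|x_i-y_i|+|\cE|$, Gronwall's inequality gives
\begin{equation}\label{chaos}
|x_0(t)-\bar x_0(t)|+\max_i|x_i(t)-y_i(t)|\le C\int_0^t|\cE(r)|\,dr.
\end{equation}
Hence $\|\theta^N-\theta\|\le C\|\cE\|$, and $\|\theta^N\|+\|u_i\|\le C$.

Let $w\in\cU^c$ and $a=\|w-u_i\|$. Apply \eqref{convex} in the environment $\theta^N$. Replace $\Lambda^{u_i}(\theta^N)$ by $\Lambda^{u_i}(\theta)$ using \eqref{lip}, and use the variational inequality \eqref{growth} for $\theta$. With Lemma \ref{lem:weak}, we obtain
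\[J_i^N(w,u_{-i},u_0)-J_i^N(u_i,u_{-i},u_0)\ge\lambda_0a^2-C\|\cE\|a-\frac CN(1+a)a.\]
For $N\ge2C/\lambda_0$, the right side is at least $-C(\|\cE\|^2+N^{-2})$. Both claims follow from Theorem \ref{thm:lln}.

(ii) Now let $u\in\cN_\delta(u_0)$. Its environment is $\theta^N=\theta[u_0,x^{(N)}]$. Put $M=1+\|\theta^N\|$. Let $\hat u_i$ minimize $J_i(\cdot;\theta^N)$, with state $y_i$, and let $a_i=\|u_i-\hat u_i\|$. We have $\|\hat u_i\|\le CM$. Test the Nash inequality with $w=\hat u_i$. By \eqref{growth} and Lemma \ref{lem:weak},
\[\lambda_0a_i^2\le J_i(u_i;\theta^N)-J_i(\hat u_i;\theta^N)\le\delta+\frac CN(M+a_i)a_i.\]
For large $N$, this gives $a_i+\|x_i-y_i\|\le C(\sqrt\delta+M/N)$. Theorem \ref{thm:lln}, applied to $\theta^N$, then shows that
\[\|x^{(N)}-\Gamma(u_0,x^{(N)})\|\le C(r_N+\sqrt\delta+M/N).\]
By Theorem \ref{thm:transfer}, a bound of the same form holds for $\|x^{(N)}-z[u_0]\|$. Also $M\le C(1+\|x^{(N)}-z[u_0]\|)$, so the term $M/N$ can be absorbed for large $N$. This proves the bound on $x^{(N)}$, and shows that $M\le C$. Finally, $\|\hat u_i-\oI_i(u_0)\|\le C\|\theta^N-\theta[u_0]\|$ by \eqref{stab}.
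\end{proof}

\subsection{The leader's approximate equilibrium}

We first treat the comparison made in \cite{HH}. Only this result needs the next assumption.

\medskip\noindent{\bf (A5.1)} {\it The functions $b_0,g_0,G_0$ are differentiable in $(x_0,z)$, and these derivatives are Lipschitz in $(x_0,z)$, uniformly in $(t,u_0)\in[0,T]\times U_0$.}

\begin{theorem}\label{thm:dec}
Assume (A2.1)--(A2.3), (A4.1) and (A5.1). Then
\[\sup_{u_0\in\cU_0}|J_0^N(u_0,\oI(u_0))-\overline J_0(u_0)|\le C/N.\]
In particular, if $u_0^\dag$ minimizes $\overline J_0$ on $\cU_0$, then
\[J_0^N(u_0^\dag,\oI(u_0^\dag))\le J_0^N(u_0,\oI(u_0))+C/N\qquad\text{for all }u_0\in\cU_0.\]
With Theorem \ref{thm:fol}(i), this gives both conclusions of the main theorem of \cite{HH} with $\varepsilon(N)=C/N$ for $N\ge N_0$.
\end{theorem}

\begin{proof}
Use the notation of \eqref{chaos}, and write $\overline\E=\E[\,\cdot\,|\F_T^0]$. Put $\Delta_0=x_0-\bar x_0$, $\Delta_i=x_i-y_i$ and
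\[\Delta=\big(\Delta_0,\;x^{(N)}-z[u_0]\big)=\Big(\Delta_0,\;\cE+\avg\Delta_i\Big).\]
By Theorem \ref{thm:lln} and \eqref{chaos}, we have $\overline\E\cE(t)=0$ and $\overline\E|\Delta(t)|^2+\overline\E|\Delta_i(t)|^2\le C/N$.

Expand $b_0$ and $b_1$ to first order about the limit trajectories. Variation of constants gives
\[\Delta_i(t)=\int_0^tK_i(t,s)\Delta(s)\,ds+S_i(t),\qquad\overline\E|S_i(t)|\le C/N,\qquad0\le i\le N.\]
The kernels are bounded. The kernel $K_0$ is $\F^0_T$-measurable, and $K_1,\dots,K_N$ are i.i.d.\ given $\F_T^0$. By the Cauchy--Schwarz inequality,
\[\overline\E\Big|\Big(\avg K_i(t,s)-\overline\E K_1(t,s)\Big)\Delta(s)\Big|\le C/N.\]
Therefore $|\overline\E\Delta(t)|\le C\int_0^t|\overline\E\Delta(s)|ds+C/N$, and so $|\overline\E\Delta(t)|\le C/N$.

Finally, expand $g_0$ and $G_0$ about the limit trajectory. Their gradients there are $\F_T^0$-measurable and have linear growth. So the first-order terms contribute at most $C/N$. The same holds for the quadratic remainders.
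\end{proof}

We now come to the main result.

\begin{theorem}\label{thm:main}
Assume (A2.1)--(A2.3) and (A4.1), and let $r_N\to0$ be given by \eqref{rN}. There are $C$ and $N_0$ such that the following hold for all $N\ge N_0$ and $\delta\in[0,1]$.

(i) For every $u_0\in\cU_0^c$ and $u\in\cN_\delta(u_0)$,
\[|J_0^N(u_0,u)-\overline J_0(u_0)|\le C(r_N+\sqrt\delta),\qquad\overline J_0(u_0)\ge V.\]

(ii) Let $\eta\ge0$, and let $u_0^\dag\in\cU_0$ satisfy $\overline J_0(u_0^\dag)\le V+\eta$. Then
\begin{equation}\label{main}
J_0^N(u_0^\dag,u')\le J_0^N(u_0,u)+\eta+C(r_N+\sqrt\delta)
\end{equation}
for all $u'\in\cN_\delta(u_0^\dag)$, $u_0\in\cU_0^c$ and $u\in\cN_\delta(u_0)$. In particular, the decentralized strategies $(u_0^\dag,\oI(u_0^\dag))$ form a centralized $(C_1/N,\;\eta+Cr_N)$-Stackelberg equilibrium.

(iii) Suppose that every $u_0\in\cU_0$ has a $\delta$-Nash response, as is the case for $\delta\ge C_1/N$. Then the optimistic and pessimistic values
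\[\inf_{u_0}\ \inf_{u\in\cN_\delta(u_0)}J_0^N(u_0,u),\qquad\inf_{u_0}\ \sup_{u\in\cN_\delta(u_0)}J_0^N(u_0,u)\]
are both within $C(r_N+\sqrt\delta)$ of $V$. Here $u_0$ ranges over the elements of $\cU_0^c$ that have such a response.

If $\E|\xi_1|^{n+3}<\infty$, then $r_N$ may be replaced by $N^{-1/(n+8)}$. If (A3.1) also holds, it may be replaced by $N^{-1/2}$.
\end{theorem}

\begin{proof}
We have $J_0^N(u_0,u)=\cJ(u_0,x^{(N)})$, and $\cJ$ is Lipschitz on bounded sets. So (i) follows from Theorem \ref{thm:fol}(ii) and Theorem \ref{thm:transfer}. Applying (i) twice, we get
\[J_0^N(u_0^\dag,u')\le V+\eta+C(r_N+\sqrt\delta),\qquad J_0^N(u_0,u)\ge V-C(r_N+\sqrt\delta).\]
These two inequalities give \eqref{main}. They also give (iii), on letting $\eta\to0$. For the equilibrium statement, take $N_0\ge C_1$ and $\delta=C_1/N$, and use Theorem \ref{thm:fol}(i) and $N^{-1/2}\le r_N$. The last assertion is \eqref{rates}.
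\end{proof}

\begin{remark}\label{rem:coercive}
Suppose that $g_0\ge c|u_0|^2-C$ with $c>0$, that $G_0\ge-C$, and that (A4.1) holds for every $R$. Then $J_0^N(u_0,u)$ and $\overline J_0(u_0)$ are at least $c\|u_0\|^2-C$. For large $R$, both exceed $V$ outside the ball. Hence $V$ is the unconstrained decentralized value, and \eqref{main} holds for all $u_0\in L^2_\F(U_0)$.
\end{remark}

\section{Sharpness and an application to swarm robots}\label{sec:ex}

\subsection{Sharpness of the estimates}

In these examples all variables are scalar, $\xi_i=0$, $\sigma=1$, $\sigma_0=0$, $G_1=0$, $U=\R$, $U_0=[-1,1]$ and $R=\sqrt T$. Assumptions (A2.2), (A2.3), (A3.1) and (A5.1) hold, with $\kappa=0$. Assumption (A4.1) holds because $\Gamma$ does not depend on $z$.

\begin{example}[The orders $N^{-1/2}$ and $\sqrt\delta$]\label{ex:one}
Take $b_1=u$, $g_1=u^2/2$, $b_0=G_0=0$ and $g_0=u_0z$. The unique exact Nash response is $u=0$, and then $x^{(N)}(t)$ is centered Gaussian with variance $t/N$. We have $V=0$, and $J_0^N(u_0,0)=0$ for every decentralized $u_0$. The centralized control $u_0=-\operatorname{sign}\big(\sum_{i=1}^NW_i\big)$ has cost
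\[-\int_0^T\sqrt{\frac{2t}{\pi N}}\,dt=-\frac23\sqrt{\frac2\pi}\;T^{3/2}N^{-1/2}.\]
Next, $u_i\equiv\sqrt{2\delta/T}$ is a $\delta$-Nash response to $u_0\equiv-1$, and the leader's cost is then $-T^{3/2}\sqrt{\delta/2}$. So neither order in Theorem \ref{thm:main} can be improved.

Strict convexity of the leader's problem does not yield a better exponent either. For an even integer $l\ge2$, take $g_0=u_0z+u_0^l$, with the last term cut off outside $U_0$. The unique decentralized optimum is $0$. The control $-a\operatorname{sign}\big(\sum_iW_i\big)$, with $a$ a small multiple of $N^{-1/(2l-2)}$, gains a positive multiple of $N^{-l/(2l-2)}$. This exponent tends to $1/2$ as $l\to\infty$.
\end{example}

\begin{example}[The order $1/N$]
In Example \ref{ex:one}, take instead $g_0=u_0(1-\cos z)$. Then $u_0^\dag\equiv1$ minimizes $\overline J_0\equiv0$. The decentralized deviation $u_0\equiv-1$ gains
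\[2\int_0^T(1-e^{-t/(2N)})\,dt\sim\frac{T^2}{2N}.\]
So Theorem \ref{thm:dec} is sharp. For the followers, take $b_1=0$ and $g_1=(u-z)^2/2$. The mean field response is $0$, and the deviation $w=\frac1N\sum_iW_i$ gains $T^2/(4N)$. So the order $1/N$ in Theorem \ref{thm:fol}(i) is sharp.
\end{example}

\begin{example}[The leader's Brownian motion is needed]\label{ex:trivial}
Suppose, contrary to (A2.1), that there is no $W_0$, so that $\F^0$ is trivial. Let $T=2$, $\varphi=\mathbf 1_{[1,2]}$ and
\[b_1=u,\quad g_1=\tfrac12u^2-\varphi(t)xu_0,\quad b_0=\varphi(t)u_0,\quad g_0=3(1-\varphi(t))z^2,\quad G_0=-x_0^2.\]
Put $Z=\int_1^2u_0\,dt=x_0(2)$. The followers' problems are decoupled, and the exact Nash response satisfies $u_i(t)=\E[Z|\F_t]$ for $t\le1$. Every deterministic $u_0$ therefore costs
\[3\int_0^1\Big(t^2Z^2+\frac tN\Big)dt-Z^2=\frac3{2N}.\]
Now let $u_0=\varphi\operatorname{sign}(W_1(1)-W_1(1-a))$ with $0<a<1$. Then $Z^2=1$, and $|\int_0^tu_i\,dr|\le a$ for $t\le1$. The cost is at most $6a^2+3/N-1$. For small $a$, the gain from centralized information does not vanish as $N\to\infty$.
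\end{example}

\subsection{Unicycle-type swarm robots}

In \cite[Section 7]{HH}, a robot has position $(x,y)$, heading $\phi$ and angular speed $w$, all starting at zero. Its drift is
\[b_1=(v\cos\phi,\;v\sin\phi,\;w+u+u_0,\;0),\]
where $v$ is a constant speed, and the noise acts on $w$ only. The running costs are
\begin{align*}
g_1&=c_1(|x-a|^2+|y-b|^2)+d_1u^2+e_1(|z_1-a|^2+|z_2-b|^2),\\
g_0&=c_0(|z_1-a|^2+|z_2-b|^2)+d_0u_0^2,
\end{align*}
with positive weights and no terminal costs. In view of Example \ref{ex:trivial}, we give the control center a public Brownian signal $W_0$ that does not enter the dynamics.

Since $|x|,|y|\le|v|T$ under every control, we may modify the first term of $g_1$ outside this range so that it is smooth and convex with bounded derivatives. The game is unchanged, and case (b) of (A2.2) holds with $\cP$ independent of $d_1$. We may take $\lambda=d_1$ and a $\kappa$ independent of $d_1$, so (A2.3) holds when $d_1$ is large. Assumptions (A3.1) and (A5.1) are clear, and (A4.1) follows from Lemma \ref{lem:suff}(i). Remark \ref{rem:coercive} also applies.

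Consequently, for large $d_1$ and any noise intensity, a decentralized control of the center that is $\eta$-optimal in the limit problem, with $\eta\le1$, is optimal up to $\eta+C(N^{-1/2}+\sqrt\delta)$ for large $N$. This holds against all square integrable centralized controls and all $\delta$-Nash responses of the robots, for $0\le\delta\le1$.

\end{document}
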